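\documentclass[letterpaper,12pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[noadjust]{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\bx}{\bar{\mathbf{x}}}
\newcommand{\bu}{\bar{\mathbf{u}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\bar{\mathbf{B}}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{A Short Proof of the Closed-Loop Guarantees of a Robust MPC\\ for Linear Systems with Parametric and Additive Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
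\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantees of the shrinking horizon Model Predictive Controller (MPC) of Bujarbaruah, Rosolia, St\"urz, Zhang and Borrelli. The plant is linear, with constant unknown matrices in known polytopes and a bounded disturbance. If the initial state is admissible and the first problem, of horizon $N$, is feasible, then the constraints always hold and the state stays in the terminal set from time $N$ on. Under the usual conditions on the cost, the origin is Input to State Stable from that time on with respect to the net disturbance, at an explicit exponential rate. The proof consists of one error recursion, one induction and one cost comparison. It uses no parametric programming, no regularity of the optimal cost and no Lyapunov theorem. Two examples show that an intermediate feasibility claim in the original proof can fail, and that the stability estimate cannot in general start at time zero.
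\end{abstract}

\section{Introduction}

A Model Predictive Controller (MPC) chooses each input by solving a constrained planning problem. Its closed-loop analysis usually has two steps: a shifted plan is shown to remain feasible, and the optimal cost is shown to be a Lyapunov function \cite{mayne}. With an additive disturbance, the second step is commonly completed by a continuity property of the optimal cost, which yields Input to State Stability (ISS) \cite{goulart,jiang}.

For plants whose matrices are also uncertain, Bujarbaruah, Rosolia, St\"urz, Zhang and Borrelli \cite{source} designed a controller that tightens the constraints by amounts depending on the planned trajectory. Its horizon shrinks from $N$ to one, and a stored plan serves as a backup. Their main result has two parts: robust constraint satisfaction \cite[Theorem~1]{source}, and arrival in the terminal set followed by ISS \cite[Theorem~2]{source}. For the first part they decompose four block prediction matrices, bound the resulting terms in two stages, and argue that the one-step problem is feasible at time $N-1$. For the second they invoke the piecewise quadratic structure of parametric quadratic programs \cite{bemporad}, the proof of \cite[Theorem~23]{goulart}, and the Lyapunov criterion for ISS. The analysis of a related controller in \cite{simple} also goes through the optimal cost and \cite[Theorem~23]{goulart}. We know of no other proof of these two theorems.

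In this paper we prove both theorems directly, for the same controller and the same tightening constants. The contributions are the following.
\begin{itemize}
\item We obtain the tightening from a single error recursion, without prediction matrices. Constraint satisfaction then follows with no feasibility claim at the times $1,\dots,N-1$. The claim made at time $N-1$ in \cite{source} is in fact false in general (Section~\ref{ex:feas}).

\item We show that, in the terminal set, the optimal one-step input makes the nominal dynamics contract the norm defined by the terminal cost. ISS from time $N$ on then follows from the triangle inequality, with explicit rate and gain. This is the range of times treated in \cite{source}. Read literally from time zero, the ISS statement is false (Section~\ref{ex:iss}), and we recover it under an additional hypothesis in Section~\ref{sec:roa}.

\item We observe that, if the disturbance set contains the origin, the planned feedback gains can be set to zero at no cost. The backup then needs no measurement of the disturbance.
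\end{itemize}
The complete proof of the two theorems is Appendix~\ref{app:lemma}--\ref{app:iss}. It relies on no cited result and on none of the supplements just listed.

The ingredients have precedents. The tightening constants, and the use of H\"older's inequality for which they were designed, are due to \cite{source}. Falling back on a plan that ends in an invariant set is a standard safety argument, see for instance \cite{wabersich}. Bounding the optimal cost by the terminal cost is classical \cite{mayne}, and horizon-one controllers are analyzed through their terminal cost in \cite{aguilera,olucak23}. Closest to our stability argument is \cite[Theorem~1]{olucak26}, where a continuous-time pointwise minimizer inherits a robust dissipation inequality from a terminal feedback. We use the same comparison in discrete time, starting from a nominal inequality.

\subsection*{Notation}
The symbol $\Vert\cdot\Vert$ stands for a vector norm and for a matrix norm consistent with it, meaning $\Vert Xy\Vert\le\Vert X\Vert\Vert y\Vert$. This property is also used in \cite{source}, and it holds for a $p$-norm and the induced norm with the same $p$. The dual norm of a row vector $g$ is $\Vert g\Vert_*$, so that $gy\le\Vert g\Vert_*\Vert y\Vert$ and $\Vert gX\Vert_*\le\Vert g\Vert_*\Vert X\Vert$. The Kronecker product is $\otimes$. Numbered items of \cite{source} refer to its arXiv version of May 2022.

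\section{Problem Formulation}

The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad A=\bar A+\Delta_A,\quad B=\bar B+\Delta_B,
\end{equation}
with $x_t\in\mathbb{R}^d$ and $u_t\in\mathbb{R}^m$. The matrices $\bar A,\bar B$ are known. The errors $\Delta_A,\Delta_B$ are constant, unknown elements of known polytopes $\mathcal{P}_A,\mathcal{P}_B$, and each $w_t$ lies in a known polytope $\W$. States and inputs must remain in polyhedra $\X$ and $\U$, and the initial state is admissible, $x_0\in\X$. The stage cost is $\ell(x,u)=x^\top Px+u^\top Ru$ and the terminal cost is $x^\top P_Nx$. As in \cite[Definition~3]{source}, stability is measured against the \emph{net disturbance}
\begin{equation}\label{eq:net}
\tilde w_t=\Delta_Ax_t+\Delta_Bu_t+w_t,\qquad\text{so that}\quad x_{t+1}=\bar Ax_t+\bar Bu_t+\tilde w_t.
\end{equation}
Three facts have to be established:
\begin{enumerate}[(A)]
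\item A plan that meets the tightened constraints is safe for the true plant.
\item The controller always has such a plan available.
\item In the terminal set, the optimal input is stabilizing.
\end{enumerate}
They are Lemma~\ref{lem:plan}, Theorem~\ref{thm:safe} and Theorem~\ref{thm:iss}, respectively.

\section{Robust MPC Design}

This section restates the controller of \cite{source}, one constraint row at a time.

\subsection{Control Policy Parametrization}
A \emph{plan} of length $n$ from a state $x$ consists of stacked nominal inputs $\bu=(\bar u_0,\dots,\bar u_{n-1})$ and a strictly block lower triangular matrix $\bM=(M_{j,l})\in\mathbb{R}^{mn\times dn}$. Its nominal states are
\[
\bar x_0=x,\qquad \bar x_{j+1}=\bar A\bar x_j+\bar B\bar u_j,\qquad \bx=(\bar x_0,\dots,\bar x_{n-1}).
\]
Started at time $s$, the plan prescribes the inputs
\begin{equation}\label{eq:policy}
u_{s+j}=\bar u_j+\sum_{l<j}M_{j,l}\,w_{s+l},\qquad 0\le j<n.
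\end{equation}
In stacked form, $\mathbf{u}=\bu+\bM\bw$. The input constraint on the plan is
\begin{equation}\label{eq:input}
\bu+\bM\bw\in\U^n\qquad\text{for all }\bw\in\W^n.
\end{equation}

\subsection{Terminal Set}
The terminal set is a polyhedron $\X_N\subseteq\X$, given together with a gain $K$. For all $x\in\X_N$, $\Delta_A'\in\mathcal{P}_A$, $\Delta_B'\in\mathcal{P}_B$ and $w\in\W$, it satisfies
\begin{equation}\label{eq:terminal}
Kx\in\U,\qquad (\bar A+\Delta_A')x+(\bar B+\Delta_B')Kx+w\in\X_N.
\end{equation}
In \cite{source} the gain is robustly stabilizing and $\X_N$ is the largest such set. We use only \eqref{eq:terminal}.

\subsection{Constraint Tightening}
\textbf{Case 1} ($n\ge2$). A \emph{row} is a step $k\in\{1,\dots,n\}$ together with one of the inequalities $fx\le h$ that define $\X$ if $k<n$, or $\X_N$ if $k=n$. For a fixed row, write
\[
r(S_1,\dots,S_{k-1})=\begin{bmatrix}fS_{k-1}&\cdots&fS_1&f&0&\cdots&0\end{bmatrix}\in\mathbb{R}^{1\times dn},
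\]
and put $\bar g=r(\bar A,\dots,\bar A^{k-1})$ and $e=r(0,\dots,0)$. Let $\mathcal{P}^j$ be the convex hull of all products of $j$ vertices of $\bar A+\mathcal{P}_A$. Let $\mathcal{G}$ be the set of vectors $r(S_1,\dots,S_{k-1})$ with $S_j\in\mathcal{P}^j$ for each $j$. With $\bB=I_n\otimes\bar B$, $\bD_A=I_n\otimes\Delta_A$ and $\bD_B=I_n\otimes\Delta_B$, the offline constants of the row are
\begin{equation}\label{eq:constants}
\begin{aligned}
\bt_0&=\max_{g\in\mathcal{G}}\Vert g-\bar g\Vert_*, &\qquad
\bt_{\delta1}&=\max_{\mathcal{P}_A}\Vert\bar g\bD_A\Vert_*+\bt_0\max_{\mathcal{P}_A}\Vert\bD_A\Vert,\\
\bt_w&=\max_{g\in\mathcal{G}}\Vert g-e\Vert_*, &
\bt_{\delta2}&=\max_{\mathcal{P}_B}\Vert\bar g\bD_B\Vert_*+\bt_0\max_{\mathcal{P}_B}\Vert\bD_B\Vert,
\end{aligned}
\end{equation}
and $\bt_{\delta3}=\bt_{\delta2}+\bt_0\Vert\bB\Vert$. Let $\bw_{\max}$ bound $\Vert\bw\Vert$ on $\W^n$. For every row, the plan must satisfy
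\begin{equation}\label{eq:tight}
f\bar x_k+\max_{\bw\in\W^n}(\bar g\bB\bM+e)\bw
+\bt_{\delta1}\Vert\bx\Vert+\bt_{\delta2}\Vert\bu\Vert
+\big(\bt_{\delta3}\Vert\bM\Vert+\bt_w\big)\bw_{\max}\le h.
\end{equation}
In the notation of \cite{source}, $e=\mathbf{F}^x_i$ and $\bar g=\mathbf{F}^x_i\bar{\mathbf{A}}_1$. Thus \eqref{eq:tight} is exactly (19a)--(20) there, with the constants (21)--(22) and (35)--(39).

\medskip\noindent
\textbf{Case 2} ($n=1$). Here $\bM=0$, and the plan must satisfy
\begin{equation}\label{eq:one}
(\bar A+\Delta_A')x+(\bar B+\Delta_B')\bar u_0+w\in\X_N
\qquad\text{for all }\Delta_A'\in\mathcal{P}_A,\ \Delta_B'\in\mathcal{P}_B,\ w\in\W.
\end{equation}

\subsection{MPC Problem with Safe Backup}
At time $t$ the controller considers plans from $x_t$ of length $n=\max\{N-t,1\}$ and solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{\bu,\bM}\quad&\sum_{j=0}^{n-1}\ell(\bar x_j,\bar u_j)+\bar x_n^\top P_N\bar x_n\\
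\text{s.t.}\quad&\eqref{eq:input},\ \eqref{eq:tight}\ \text{ if }n\ge2,\qquad \eqref{eq:input},\ \eqref{eq:one}\ \text{ if }n=1.
\end{aligned}
\end{equation}
If the problem is feasible, a minimizer replaces the stored plan. Otherwise the stored plan is kept. In either case, the applied input $u_t$ is the one that the stored plan prescribes through \eqref{eq:policy}. This is the control law (25) of \cite{source}, and together with \eqref{eq:plant} it forms the \emph{closed loop}.

A backup input with $\bM\ne0$ depends on past values of $w_t$, whereas only $\tilde w_t$ can be computed from measured states. The results below concern policy \eqref{eq:policy}, and we make no claim about the different policy obtained by substituting $\tilde w$ for $w$. The following observation, which the main proofs do not use, removes this implementation issue.

\begin{proposition}\label{prop:gain}
Let $0\in\W$. If $(\bu,\bM)$ is feasible for \eqref{eq:mpc}, then $(\bu,0)$ is feasible and has the same cost. Hence the stored plan can always be chosen to be a fixed input sequence.
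\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:gain}.
\end{proof}

\section{Robust Constraint Satisfaction and Stability}

All statements in this section hold for every $\Delta_A\in\mathcal{P}_A$, every $\Delta_B\in\mathcal{P}_B$ and every disturbance sequence in $\W$.

\subsection{Feasibility of Robust Constraints}

\begin{lemma}\label{lem:plan}
Suppose that plant \eqref{eq:plant} follows a feasible plan of length $n$ from $x_s$ for $k$ steps, where $1\le k\le n$. Then $u_{s+k-1}\in\U$ and $x_{s+k}\in\X$. If $k=n$, then $x_{s+k}\in\X_N$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:lemma}.
\end{proof}

\begin{theorem}\label{thm:safe}
If \eqref{eq:mpc} is feasible at $t=0$, then the closed loop is defined for all $t\ge0$ and satisfies $x_t\in\X$ and $u_t\in\U$. Moreover, for all $t\ge N$ we have $x_t\in\X_N$, and the input $Kx_t$ is feasible for \eqref{eq:mpc}.
\end{theorem}
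\begin{proof}
Given in Appendix~\ref{app:safe}.
\end{proof}

\subsection{Stability}

Beyond \eqref{eq:terminal}, we need only Assumptions~3 and~4 of \cite{source}, which we combine. Write $|x|=(x^\top P_Nx)^{1/2}$.

\begin{assumption}\label{as:cost}
The matrices $P,R,P_N$ are positive definite, and
\[
\ell(x,Kx)+|(\bar A+\bar BK)x|^2\le|x|^2\qquad\text{for all }x\in\X_N.
\]
\end{assumption}

Since $P\succ0$, we can fix $\rho\in(0,1)$ with $P\succeq(1-\rho^2)P_N$.

\begin{definition}[ISS, cf.\ \cite{jiang,source}]\label{def:iss}
The origin is ISS from time $s$ if there are a class-$\mathcal{KL}$ function $\beta$ and a class-$\mathcal{K}$ function $\gamma$ such that all closed-loop trajectories satisfy
\[
\Vert x_t\Vert\le\beta(\Vert x_s\Vert,t-s)+\gamma\Big(\max_{s\le i<t}\Vert\tilde w_i\Vert\Big)\qquad\text{for all }t>s.
\]
\end{definition}

\begin{theorem}\label{thm:iss}
Suppose that Assumption~\ref{as:cost} holds and that \eqref{eq:mpc} is feasible at $t=0$. Then $x_t\in\X_N$ for $t\ge N$, and
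\begin{equation}\label{eq:iss}
|x_t|\le\rho^{\,t-s}|x_s|+\frac{1}{1-\rho}\max_{s\le i<t}|\tilde w_i|\qquad\text{for all }t>s\ge N.
\end{equation}
In particular, the origin is ISS from time $N$. The same estimate holds for the horizon-one control law started at any point of $\X_N$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:iss}.
\end{proof}

\begin{remark}
The starting time matters, because the control law is time varying at first. Definition~3 of \cite{source} calls the starting state $x_0\in\X_N$, while the proof in \cite[Appendix~A.8]{source} treats the horizon-one law on $\X_N$ for $t\ge N$. Theorem~\ref{thm:iss} proves that assertion. Section~\ref{ex:iss} shows that the assumptions of \cite{source} do not allow the initial phase to be included.
\end{remark}

\begin{remark}\label{rem:tv}
Both theorems extend to time varying $\Delta_A,\Delta_B$, provided that $\bD_A,\bD_B$ in \eqref{eq:constants} range over block diagonal matrices with independently chosen blocks. In Appendix~\ref{app:lemma}, these matrices then collect the successive errors, and $A^j$ is replaced by $A_{k-1}\cdots A_{k-j}\in\mathcal{P}^j$. Nothing else changes. With the original constants, the extension suggested in \cite[Remark~1]{source} can fail (Section~\ref{ex:feas}).
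\end{remark}

\section{Stability on the Region of Attraction}\label{sec:roa}

Let $\mathcal{R}$ be the set of states $x_0\in\X$ for which \eqref{eq:mpc} is feasible at $t=0$. The estimate extends to the initial phase, and to all of $\mathcal{R}$, when the tightening does not force the controller to act near the origin.

\begin{proposition}\label{prop:roa}
Let Assumption~\ref{as:cost} hold and let $\U$ be bounded. Suppose that, for some $\varepsilon>0$, the zero plan $(\bu,\bM)=(0,0)$ of each length $n\le N$ is feasible from every $x$ with $|x|\le\varepsilon$. Then there is a constant $C$ such that, for all $x_0\in\mathcal{R}$ and $t>0$,
\[
|x_t|\le C\Big(\rho^{\,t}|x_0|+\frac{1}{1-\rho}\max_{0\le i<t}|\tilde w_i|\Big).
\]
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:roa}.
\end{proof}

\section{Numerical Examples}

Both examples use $N=2$ and the $\infty$-norm. All values are exact.

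\subsection{The Problem Can Be Infeasible at Time $N-1$}\label{ex:feas}
The proof in \cite[Appendix~A.7]{source} takes the last input of the stored plan to be feasible for \eqref{eq:one}. However, that input is certified only for the matrices that produced $x_{N-1}$, whereas \eqref{eq:one} quantifies over all matrices. To see the difference, let $x=(a,b,c)$ evolve by
\[
a^+=b+\theta_1c,\qquad b^+=\theta_2c,\qquad c^+=c/2,\qquad \Vert\theta\Vert_1\le0.1,
\]
with nominal value $\theta=0$. Take $\bar B=0$, $\mathcal{P}_B=\{0\}$, $K=0$, $\W=\{0\}$, $\bw_{\max}=0$, $\U=[-1,1]$ and $\X=[-1,1]\times[-10,10]^2$. The largest set satisfying \eqref{eq:terminal} is
\[
\X_N=\{x:\ \pm a\le1,\ \ \pm b\pm0.1c\le1,\ \ \pm0.15c\le1\},
\]
with all choices of signs.

From $x_0=(0,0,7)$ the zero plan has $\bar x_1=(0,0,3.5)$, $\bar x_2=(0,0,1.75)$ and $\Vert\bx\Vert=7$. The rows with $k=1$ have $\bt_{\delta1}\le0.1$ and are satisfied. For the three groups of terminal rows, $\bt_{\delta1}$ equals $0.11$, $0.11$ and $0$, and the left side of \eqref{eq:tight} is at most $0.77$, $0.945$ and $0.2625$. So the problem is feasible at $t=0$.

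Let the true parameter be $\theta=(0,0.1)$, so that $x_1=(0,0.7,3.5)$. The parameter $\theta'=(0.1,0)$ maps this state to one with $a=1.05$. Hence \eqref{eq:one} is infeasible at $t=1=N-1$. The true plant still reaches $x_2=(0.7,0.35,1.75)\in\X_N$, in agreement with Theorem~\ref{thm:safe}. A plant that switched from $\theta$ to $\theta'$ would leave $\X$, which explains the change of constants in Remark~\ref{rem:tv}.

\subsection{ISS Can Fail from Time Zero}\label{ex:iss}
Consider $x_{t+1}=x_t+u_t+w_t$ without parametric uncertainty, and let
\[
\W=[-1,2],\quad \X=\X_N=[-2,6],\quad \U=[-6,6],\quad K=-1,\quad P=R=1,\quad P_N=2.
\]
Assumptions~1--4 of \cite{source} all hold. We have $\bw_{\max}=2$, and the only nonzero constant in \eqref{eq:constants} is $\bt_w=1$ for $k=2$. By Proposition~\ref{prop:gain} we may take $\bM=0$, and then \eqref{eq:tight} reads $-1\le\bar x_1\le4$ and $1\le\bar x_2\le2$.

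From $x_0=0$ the cost is $2\bar x_1^2+(\bar x_2-\bar x_1)^2+2\bar x_2^2$. Its unique constrained minimizer is $(\bar x_1,\bar x_2)=(1/3,1)$. With $w_0=0$ we get $\tilde w_0=0$ and $x_1=1/3$, whereas ISS from time zero would give $\Vert x_1\Vert\le\beta(0,1)+\gamma(0)=0$.

\section{Conclusions}

For constant uncertain matrices and a feasible initial problem, the guarantees of the controller of \cite{source} follow from three elementary facts. A feasible plan is safe for its whole length. Every plan computed before time $N$ ends in the terminal set at time $N$. From then on, under Assumption~\ref{as:cost}, comparison with the terminal feedback shows that the nominal step contracts the terminal norm. Neither feasibility at intermediate times nor regularity of the optimal cost is needed.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:plan}}\label{app:lemma}
Shift time so that $s=0$. Later inputs do not affect earlier states, so we may assume that the whole plan is followed. The claim on the inputs is \eqref{eq:input}, and for $n=1$ the claim on the state is \eqref{eq:one}. For $n\ge2$, fix a row $(k,f,h)$. Subtracting the nominal dynamics from \eqref{eq:plant} gives
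\[
x_{j+1}-\bar x_{j+1}=A(x_j-\bar x_j)+\Delta_A\bar x_j+\Delta_Bu_j+\bar B(u_j-\bar u_j)+w_j,\qquad x_0=\bar x_0.
\]
Put $g=r(A,\dots,A^{k-1})$. Unrolling the recursion and regrouping,
\begin{align}
fx_k&=f\bar x_k+g\big(\bD_A\bx+\bD_B\mathbf{u}+\bB\bM\bw+\bw\big)\nonumber\\
&=f\bar x_k+(\bar g\bB\bM+e)\bw
+[g\bD_A]\,\bx+[g\bD_B]\,\mathbf{u}+[(g-\bar g)\bB]\,\bM\bw+[g-e]\,\bw.\label{eq:identity}
\end{align}
Writing $A$ as a convex combination of vertices and expanding shows that $A^j\in\mathcal{P}^j$, so $g\in\mathcal{G}$. By \eqref{eq:constants}, using $g=\bar g+(g-\bar g)$ in the first two, the four square brackets have dual norms at most
\[
\bt_{\delta1},\qquad \bt_{\delta2},\qquad \bt_0\Vert\bB\Vert,\qquad \bt_w.
\]
The vectors that they multiply have norms at most
\[
\Vert\bx\Vert,\qquad \Vert\bu\Vert+\Vert\bM\Vert\bw_{\max},\qquad \Vert\bM\Vert\bw_{\max},\qquad \bw_{\max}.
\]
Since $\bt_{\delta2}+\bt_0\Vert\bB\Vert=\bt_{\delta3}$, expression \eqref{eq:identity} is at most the left side of \eqref{eq:tight}. Hence $fx_k\le h$ for every row. As $\X_N\subseteq\X$, the lemma follows. \hfill$\blacksquare$

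\subsection{Proof of Theorem~\ref{thm:safe}}\label{app:safe}
Let $t<N$, and let $s\le t$ be the latest time at which \eqref{eq:mpc} was feasible. Such a time exists by hypothesis. The plan stored at $s$ has length $N-s$, so it supplies the inputs at the times $s,\dots,t$. Lemma~\ref{lem:plan} gives $u_t\in\U$ and $x_{t+1}\in\X$, and for $t=N-1$ it gives $x_N\in\X_N$.

Now let $t\ge N$ and $x_t\in\X_N$. By \eqref{eq:terminal}, the input $Kx_t$ is feasible for \eqref{eq:mpc}. The applied input therefore solves \eqref{eq:mpc}, so $u_t\in\U$ and $x_{t+1}\in\X_N\subseteq\X$. Induction on $t$ finishes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:iss}}\label{app:iss}
Let $t\ge N$. By Theorem~\ref{thm:safe}, $x_t\in\X_N$ and $Kx_t$ is feasible. Optimality of $u_t$ and Assumption~\ref{as:cost} give
\[
\ell(x_t,u_t)+|\bar Ax_t+\bar Bu_t|^2\le\ell(x_t,Kx_t)+|(\bar A+\bar BK)x_t|^2\le|x_t|^2.
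\]
Since $\ell(x_t,u_t)\ge(1-\rho^2)|x_t|^2$, it follows that $|\bar Ax_t+\bar Bu_t|\le\rho|x_t|$. By \eqref{eq:net} and the triangle inequality,
\begin{equation}\label{eq:contract}
|x_{t+1}|\le\rho|x_t|+|\tilde w_t|.
\end{equation}
Iterating and summing the geometric series yields \eqref{eq:iss}. The argument uses only that the horizon is one and the state is in $\X_N$, so it applies from any point of $\X_N$. Finally, choose $c_1,c_2>0$ with $c_1\Vert x\Vert\le|x|\le c_2\Vert x\Vert$. Then Definition~\ref{def:iss} holds with $\beta(z,j)=(c_2/c_1)\rho^jz$ and $\gamma(z)=(c_2/c_1)z/(1-\rho)$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:gain}}\label{app:gain}
Only $n\ge2$ needs an argument. The cost does not involve $\bM$, and taking $\bw=0$ in \eqref{eq:input} gives $\bu\in\U^n$. Fix a row $(k,f,h)$. Choose $\bw$ whose block $w_{k-1}$ maximizes $fw$ over $\W$ and whose other blocks are zero. As $\bM$ is strictly block lower triangular, the blocks $0,\dots,k-1$ of $\bM\bw$ vanish, so $\bar g\bB\bM\bw=0$. The maximum in \eqref{eq:tight} is therefore at least $\max_{w\in\W}fw$, which is its value for $\bM=0$. The term containing $\Vert\bM\Vert$ is nonnegative, so $(\bu,0)$ satisfies \eqref{eq:tight}. \hfill$\blacksquare$

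\subsection{Proof of Proposition~\ref{prop:roa}}\label{app:roa}
There is a constant $c$ such that the zero plan from $x$, of any length $n\le N$, costs at most $c|x|^2$. If $|x_t|\le\varepsilon$, this plan is feasible, so optimality gives $u_t^\top Ru_t\le c|x_t|^2$. If $|x_t|>\varepsilon$, the same bound holds after enlarging $c$, because $u_t\in\U$ by Theorem~\ref{thm:safe} and $\U$ is bounded. Hence $|\bar Ax_t+\bar Bu_t|\le L|x_t|$ for a constant $L\ge1$. Thus \eqref{eq:contract} holds for $t<N$ with $L$ in place of $\rho$, and for $t\ge N$ as stated. Iterating gives the claim with $C=(L/\rho)^N$. \hfill$\blacksquare$

\end{document}
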